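# A Value Estimation Method of Iri-Imai Type with Additive Newton Complexity for Smooth Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lam, Li and Zhang showed that a value estimation version of the Iri-Imai method halves an interval containing the optimal value of a $C^2$ convex program in each outer iteration. They gave no bound on the number of Newton steps. We modify the method, keep the certified halving, and bound the total number of steps. The inputs are a strictly feasible point, a lower bound on the optimal value and a bound on the diameter of the feasible set. No smoothness constant is used. For $m$ constraints and accuracy $\epsilon$, up to logarithms and factors depending on the scaled smoothness constant, the bound is $\sqrt m+m^{5/12}\epsilon^{-1/6}+\epsilon^{-2/7}$ for Lipschitz Hessians and $\sqrt m+m^{3/8}\epsilon^{-1/8}+\epsilon^{-1/5}$ for Lipschitz third derivatives. Both are cases of one estimate that covers all $C^2$ data. Its leading term carries no power of $m$. In unrestricted dimension and for small $\epsilon$, that term is optimal for deterministic methods up to one logarithm.

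**Keywords:** Constrained Convex Optimization, Iri-Imai's Algorithm, Value Estimation, Newton Complexity.

## 1 Introduction

We study the convex program

$$
\begin{array}{lll}(P)&\text{minimize}&f(x)\\&\text{subject to}&g_i(x)\le0,\ i=1,\dots,m,\\&&x\in\Re^n,\end{array}
$$

with twice continuously differentiable data and optimal value $\theta^*$.

Iri and Imai [9] solved linear programs by applying Newton's method to a multiplicative barrier function. Zhang [16] obtained an $O(m\log\frac1\epsilon)$ bound for (P) when $\theta^*$ is known and the data are *harmonically convex*, meaning that each Hessian varies by at most a constant factor. Mehrotra and Sun [12] analyzed path following under the same condition. Lam, Li and Zhang [11] replaced $\theta^*$ by an estimate and allowed general $C^2$ data. Under a rank condition on the constraint gradients, their Theorem 2.6 gives upper and lower bounds on $\theta^*$ whose difference is halved in each outer iteration. Such an iteration may require an exact minimization, whose cost is not bounded.

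For self-concordant barriers, $O(\sqrt m\log\frac1\epsilon)$ Newton steps suffice [15]. For general smooth data, the best bound we know for a barrier method is $\tilde O(\epsilon^{-2/3})$, proved by Hamad and Hinder [8] for Lipschitz gradients and Hessians. Doikov and Nesterov [4] obtain the rate $\epsilon^{-1/3}$ for composite formulations, with a convex subproblem in each iteration. Without constraints, the optimal orders are $\epsilon^{-2/7}$ for Lipschitz Hessians and $\epsilon^{-1/5}$ for Lipschitz third derivatives [1, 2, 10, 13]. Dorn [5], building on Nesterov [14], attains the latter with second-order queries only. If the subproblems of such a scheme contain $m$ constraints and each is solved afresh by path following, the number of Newton steps is multiplied by about $\sqrt m$.

Our main result, Theorem 2.8, avoids this product. A modulus of the Hessians determines a number $N(\epsilon)$. This number is $o(\epsilon^{-1/2})$ for every $C^2$ problem with bounded feasible set, and is $O(\epsilon^{-2/7})$ or $O(\epsilon^{-1/5})$ in the two cases above. Given a bound on the diameter, we obtain the certified halving of [11], without the rank condition, in

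$$O\big(\sqrt{mN(\epsilon)}+L\,N(\epsilon)\big)$$

steps, plus terms polylogarithmic in $1/\epsilon$. Here $L$ is a logarithm. Derivatives are evaluated only at strictly feasible points.

We apply the accelerated proximal point method [6, 13] to a barrier function, at a length scale on which the regularized Hessians are stable (cf. [3]). Two ingredients are adapted from Dorn's unconstrained analysis [5, Section 4]: the reflection argument in Lemma 2.4 and the summation of second differences in Lemma 2.5. We carry them over to barrier functions and combine them with a dyadic continuation between consecutive proximal points. The cost of this continuation is the *square root* of the curvature it meets (Lemma 2.6), which produces the additive bound.

Section 2 presents the method and the main theorem. Section 3 gives explicit rates, a lower bound, and the extension to linear equality constraints. Section 4 concludes.

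## 2 The accelerated value-estimation approach

### 2.1 Formulation and properties

Let $\mathcal F$ be the feasible set of (P), and $\mathring{\mathcal F}$ the set where all $g_i<0$.

**Assumption 1** The functions $f,g_1,\dots,g_m$ are convex and $C^2$ on $\Re^n$.

**Assumption 2** A point $x^0\in\mathring{\mathcal F}$ and a number $\theta_0^l\le\theta^*$ with $\theta_0^l<f(x^0)$ are given.

**Assumption 3** The set $\mathcal F$ is bounded, and a bound $D$ on its diameter is given.

Boundedness is also assumed in [11], although $D$ is not an input there. After scaling $x$, $f$ and the $g_i$, we have

$$D=1,\qquad f(x^0)-\theta_0^l=1,\qquad g_i(x^0)=-1.\tag1$$

Let $\Gamma\ge2$ bound the norms of the gradients and Hessians of the scaled data on $\mathcal F$. Fix $\kappa\ge2$, for instance $\kappa=2$, and put $K=4\kappa$. The constants in $O(\cdot)$ depend only on $\kappa$ in this section.

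A *modulus* of (P) is a nondecreasing function $\omega:(0,1]\to[0,\infty)$, with $\omega(r)/r^2$ nonincreasing, such that

$$\nabla^2u(x)\preceq\kappa\nabla^2u(x')+\omega(r)I\tag2$$

for all $u\in\{f,g_1,\dots,g_m\}$ and all $x,x'\in\mathcal F$ with $\|x-x'\|\le r$. This is no restriction on (P). The constant $\Gamma$ is a modulus. So is the least concave majorant of the common modulus of continuity of the Hessians, which tends to zero with $r$. Harmonic convexity with constant $\kappa$ is the case $\omega=0$. With $N$ ranging over the positive integers, define

$$r_N=\frac1{N\sqrt{m+N}},\qquad N(\epsilon)=\min\{N\mid\omega(r_N)\le\epsilon N^2\},\qquad N_0=\min\{N\mid\omega(r_N)\le N\}.\tag3$$

Both inequalities persist as $N$ increases. The algorithm knows neither $\omega$ nor $\Gamma$.

A *step* tests whether a point lies in $\mathring{\mathcal F}$. If it does, the step evaluates the data and their first two derivatives there and solves at most two $n\times n$ linear systems. Arithmetic is exact.

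Put $s_i=-g_i$, $B=-\sum_i\log s_i$ and $S=\sum_i1/s_i$, with $B=S=+\infty$ outside $\mathring{\mathcal F}$. A *cost* is one of the following functions:

- $c=tf$ with $t>0$, said to have weight $t$;
- $c(x)=-\lambda\nabla B(x^0)^{\rm T}x$ with $0<\lambda\le1$, said to have weight $0$.

The second kind is used only for initial centering, as in [15]. Since $\nabla g_i(x^0)^{\rm T}(x-x^0)\le1$ on $\mathcal F$, a cost of weight at most $t$ satisfies

$$c(x^0)-c(x)\le t+m\qquad(x\in\mathcal F).\tag4$$

Write ${\rm gap}_c(x)=(c+B)(x)-\min(c+B)$. Our estimates of $\theta^*$ come from the next lemma.

**Lemma 2.1** *Let ${\rm gap}_c(x)\le\gamma$. Then $c(x)-c(z)\le2(\gamma+m)$ for all $z\in\mathcal F$, and ${\rm gap}_{kc}(x)\le3\gamma+2m$ for all $k\in[\frac12,2]$.*

*Proof.* At $(x+z)/2$ each slack is at least half of its value at $x$, and at least half of its value at $z$. Hence

$$c(x)+B(x)-\gamma\le\tfrac12(c(x)+c(z))+\min\{B(x),B(z)\}+m.$$

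Choosing $B(x)$ in the minimum proves the first claim, and with it the case $k=2$. Choosing $B(z)$ proves the case $k=\frac12$. Finally, ${\rm gap}_{kc}(x)$ is convex in $k$. □

Until the end of Subsection 2.2, fix a positive integer $N$ and a bound $t$ on the weights of the costs in use. Put

$$\nu=m+N,\qquad W=t+22N\nu,\qquad r=r_N,$$

and *measure lengths in the unit $r$*. Then $\mathcal F$ has diameter at most $N\sqrt\nu$, and (2) holds for $\|x-x'\|\le1$ with the additive term $r^2\omega(r)I$. We call $N$ *adequate* if

$$5Wr^2\omega(r)\le1.\tag5$$

For $G=c+B$ define

$$\Psi(x,y)=G(x)+\tfrac12\|x-y\|^2,\qquad M(y)=\min_x\Psi(x,y),\qquad E(x,y)=\Psi(x,y)-M(y),$$

and let $x(y)$ be the minimizer. The Moreau envelope $M$ is convex and has the standard properties

$$\nabla M(y)=y-x(y)=\nabla G(x(y)),\qquad\|\nabla M(y)-\nabla M(y')\|^2\le(\nabla M(y)-\nabla M(y'))^{\rm T}(y-y').\tag6$$

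Derivatives of $\Psi$ are taken in $x$. Let $\|d\|_x^2=d^{\rm T}\nabla^2G(x)d+\|d\|^2$, let $\|\cdot\|_x^*$ be the dual norm, and put $\eta(x,y)=\|\nabla\Psi(x,y)\|_x^*$. We have $\|\cdot\|_x^*\le\|\cdot\|$, and $\|\nabla B(x)\|_x^*\le\sqrt m$ by the Cauchy-Schwarz inequality.

**Lemma 2.2** *Suppose that $N$ is adequate.*

**(a)** *If $S(x)\le4W$ and $\|d\|_x\le1/K$, then $x+d\in\mathring{\mathcal F}$, $S(x+d)\le2S(x)$, and*

$$K^{-1}\|d\|_x^2\le\Psi(x+d,y)-\Psi(x,y)-\nabla\Psi(x,y)^{\rm T}d\le K\|d\|_x^2.\tag7$$

**(b)** *If $S(x)\le4W$, then $\min\{\eta,1\}^2\le4KE$ at $(x,y)$. If also $\eta<K^{-2}$, then $E\le K\eta^2/4$, and $\Psi(x',y)\le\Psi(x,y)$ implies $\|x'-x\|_x<1/K$.*

**(c)** *If $\|\nabla M(y)\|\le20\sqrt\nu$, then $S(x(y))\le W$. In this case $E(x,y)<K^{-3}$ implies $\|x-x(y)\|_{x(y)}^2\le KE(x,y)$ and $S(x)\le2W$.*

*Proof.* **(a)** With $s_i=s_i(x)$, put

$$a_i=\frac{\nabla g_i(x)^{\rm T}d}{s_i},\qquad q_i=\frac{d^{\rm T}\nabla^2g_i(x)d}{s_i},\qquad e_i=\frac{g_i(x+d)-g_i(x)}{s_i}-a_i,\qquad\delta_i=\frac{r^2\omega(r)}{s_i}.$$

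Put also $q_0=d^{\rm T}\nabla^2c(x)d$, $e_0=c(x+d)-c(x)-\nabla c(x)^{\rm T}d$ and $\delta_0=tr^2\omega(r)$. Then $\|d\|_x^2=\|d\|^2+\sum q_i+\sum a_i^2$, and $\sum\delta_i\le1$ by (5). If $x+d\in\mathcal F$, Taylor's formula and (2) give

$$\max\Big\{0,\frac{q_i-\delta_i\|d\|^2}{2\kappa}\Big\}\le e_i\le\frac{\kappa q_i+\delta_i\|d\|^2}2\qquad(0\le i\le m).$$

Thus $|a_i|\le\frac18$ and $e_i\le\frac1{64}$, so $s_i(x+d)/s_i=1-a_i-e_i\ge\frac12$. The same estimate would hold at a first boundary point of the segment from $x$ to $x+d$. Hence there is no such point, and the first two claims follow.

The middle expression in (7) equals

$$\tfrac12\|d\|^2+\sum_{i\ge0}e_i+\sum_{i\ge1}\zeta(a_i+e_i),\qquad\zeta(z)=-\log(1-z)-z.$$

For $|z|\le\frac12$ we have $z^2/4\le\zeta(z)\le z^2$. The expression therefore lies between

$$\tfrac12\|d\|^2+\tfrac34\sum e_i+\tfrac18\sum a_i^2\qquad\text{and}\qquad\tfrac12\|d\|^2+2\sum e_i+2\sum a_i^2.$$

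Inserting the bounds on $e_i$ gives (7).

**(b)** For the first claim, apply the upper bound in (7) along the Newton direction of $\Psi$, with $\|d\|_x=\min\{\eta,1\}/(2K)$. If $\eta<K^{-2}$, the lower bound gives $\Psi(x+d,y)>\Psi(x,y)$ when $\|d\|_x=1/K$. By convexity the sublevel set lies inside this ellipsoid. Minimizing the lower bound gives $E\le K\eta^2/4$.

**(c)** At $x=x(y)$, convexity, (1) and (4) give

$$-20N\nu\le\nabla G(x)^{\rm T}(x^0-x)\le t+m+\sum_i\Big(1-\frac1{s_i(x)}\Big).$$

Hence $S(x(y))\le W$. The rest follows from (a) at $x(y)$ and convexity. □

We approach $x(y)$ by Iri-Imai steps. At a point $x$ with $\eta(x,y)\le1$, let $h=c+\frac12\|\cdot-y\|^2$ and take the value estimate $\theta=h(x)-(8m+1)$. Let $d$ be the Newton direction at $x$ of the multiplicative barrier function

$$\Phi_\theta(z)=\frac{(h(z)-\theta)^{8m+1}}{\prod_is_i(z)}.$$

The step is $x^+=x+d/(16K)$. At $x$ we have $\nabla\Phi_\theta/\Phi_\theta=\nabla\Psi$ and $\|\nabla h\|_x^*\le1+\sqrt m\le2\sqrt m$. Therefore

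$$\tfrac12\nabla^2\Psi\preceq\frac{\nabla^2\Phi_\theta}{\Phi_\theta}=\nabla^2\Psi-\frac{\nabla h\nabla h^{\rm T}}{8m+1}+\nabla\Psi\nabla\Psi^{\rm T}\preceq2\nabla^2\Psi.\tag8$$

Call $x$ *acceptable* for $y$ if $S(x)\le2W$ and $\eta(x,y)\le1/(2K^3)$.

**Lemma 2.3** *Let $N$ be adequate and let $x$ be acceptable for $y$. Then the $l$-th Iri-Imai iterate $z_l$ starting from $x$ satisfies*

$$S(z_l)\le4W,\qquad\eta(z_l,y)\le\big(1-\tfrac1{16K^2}\big)^{l/2}.\tag9$$

*Proof.* By Lemma 2.2, throughout the sublevel set of $\Psi(\cdot,y)$ at $x$ we have $S\le4W$, $E\le1/(16K^5)$, $\eta\le1/(2K^2)$ and $\eta^2/(4K)\le E\le K\eta^2/4$. At any point $z$ of this set, (8) gives $\nabla\Psi^{\rm T}d\le-\eta^2/2$ and $\|d\|_z\le2\eta$. By (7), the step lowers $\Psi$ by at least $\eta^2/(64K)\ge E/(16K^2)$. Induction gives (9). □

To *correct* a point means to take these steps until $\eta\le K^{-8}$. A correction *aborts* if its starting point is not acceptable or an iterate violates (9). In either case it takes $O(1)$ steps. If $N$ is adequate, a corrected point satisfies

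$$E\le\beta:=K^{-14}.$$

The next lemma shows when a secant prediction is good. The distances between the points involved are not restricted.

**Lemma 2.4** *Let $N$ be adequate and $\|\nabla M(y_1)\|\le20\sqrt\nu$. Put*

$$T(x,y)=\Psi(x,y)-M(y_1)-\nabla M(y_1)^{\rm T}(y-y_1).$$

*Suppose that $b\le1/(100K^3)$, that $T(x_i,y_i)\le b$ for $i=0,1,3$, and that $\|y_{i+1}-2y_i+y_{i-1}\|^2\le b$ for $i=1,2$. Then $E(2x_1-x_0,y_2)\le101K^2b$.*

*Proof.* Let $\bar x=x(y_1)$ and $p=\nabla G(\bar x)$. The function $T$ is jointly convex, $E\le T$, and $T(\cdot,y_1)=E(\cdot,y_1)$. Moreover,

$$T(x,y)=\big[G(x)-G(\bar x)-p^{\rm T}(x-\bar x)\big]+\tfrac12\|y-x-p\|^2,$$

so $T(x,y+w)\le2T(x,y)+\|w\|^2$ for every $w$.

Let $x'=(2x_0+x_3)/3$. The hypotheses give $\|(2y_0+y_3)/3-y_1\|^2\le b$, and hence $E(x',y_1)\le3b$. By Lemma 2.2(c), the point $x''=4x_1-3x'$ satisfies

$$\|x''-\bar x\|_{\bar x}\le(4+3\sqrt3)\sqrt{Kb}\le10\sqrt{Kb}\le1/K.$$

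By (7), $T(x'',y_1)\le100K^2b$. Now $2x_1-x_0=(x''+x_3)/2$ and $\|(y_1+y_3)/2-y_2\|^2\le b/4$. Thus $T(2x_1-x_0,y_2)\le100K^2b+b+b/4$. □

### 2.2 One phase of the method

A phase replaces a cost $c$ by $c^+=2c$ if $c$ has positive weight, and by $c^+=c/2$ otherwise. We take $t$ to be the weight of $c^+$. The phase starts from a point $x_0$ with

$${\rm gap}_c(x_0)\le2\nu,\qquad\|\nabla(c+B)(x_0)\|\le4\sqrt\nu.\tag{10}$$

It generates centers $y_j$. Let $Y(\tau)$ be the polygon with $Y(j)=y_j$. The phase stores corrected points $X(\tau)$ for $Y(\tau)$ at certain dyadic nodes $\tau$, and $X$ is interpolated linearly between nodes.

**Procedure Phase**

**Step 1.** *Change of cost.* Let $p=\nabla(c+B)(x_0)$ and $\ell=\lceil48K^3\sqrt\nu\rceil$. For $\tau=1/\ell,2/\ell,\dots,1$, correct the current point, initially $x_0$, for the cost $(1-\tau)c+\tau c^+$ and the center $y=x_0+(1-\tau)p$.

**Step 2.** *Acceleration.* From now on $G=c^++B$. Put $A_j=N+j$ and $v_0=y_0=y_1=x_0$. For $j=1,\dots,8N$:

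- If $j>1$, call Cross$([j-1,j])$.
- Continue the last correction until both $\eta\le K^{-8}$ and $\|\nabla\Psi(\cdot,y_j)\|\le\frac1{12}$. Call the result $x_j$ and set $X(j)=x_j$. For $j=1$, set $X=x_1$ on $[0,1]$ and regard this interval as accepted.
- Set $p_j=\nabla G(x_j)$, $v_j=v_{j-1}-Np_j$ and $y_{j+1}=(A_jx_j+v_j)/A_{j+1}$.

Return $x_{8N}$.

**Cross$([\tau,\tau+\sigma])$.** If $2X(\tau)-X(\tau-\sigma)$ is acceptable for $Y(\tau+\sigma)$, accept the interval, correct this point, and store the result as $X(\tau+\sigma)$. Otherwise reject the interval, and call Cross on its left half and then on its right half.

The phase aborts if a correction aborts or if Cross is called more than $C_*\sqrt{N\nu}$ times. Here $C_*$ is the constant in Lemma 2.6.

For a dyadic interval $I=[\tau,\tau+\sigma]$ with $\sigma\le1$, define

$$b(I)=\big(\nabla M(Y(\tau+\sigma))-\nabla M(Y(\tau))\big)^{\rm T}\big(Y(\tau+\sigma)-Y(\tau)\big)\ge0.$$

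Write $b_j=b([j,j+1])$ and $u_j=y_{j+1}-y_j$. The next lemma does not need $N$ to be adequate.

**Lemma 2.5** *Assume (10). Once $x_j$ has been computed, $\|\nabla M(Y(\tau))\|\le20\sqrt\nu$ on $[j,j+1]$. If the phase is completed, then*

$${\rm gap}_{c^+}(x_{8N})\le\nu,\qquad\|p_{8N}\|\le2\sqrt\nu,\tag{11}$$

$$\sum_{j=1}^{8N}\big(b_j+\|u_j-u_{j-1}\|^2\big)=O(\nu).\tag{12}$$

*Proof.* Let $z$ minimize $G$, let $d_j=x_j-y_j$, and put

$$\mathcal E_j=A_j(G(x_j)-G(z))+\frac{\|v_j-z\|^2}{2N}.$$

By Lemma 2.1, $\mathcal E_0\le8N\nu+N\nu/2$. Convexity bounds the increase of the first term by

$$p_j^{\rm T}(A_jx_j-A_{j-1}x_{j-1}-z)=p_j^{\rm T}(A_jd_j+v_{j-1}-z).$$

Since $\|p_j+d_j\|\le\frac1{12}$, it follows that

$$\mathcal E_j-\mathcal E_{j-1}\le A_jp_j^{\rm T}d_j+\tfrac N2\|p_j\|^2\le A_j\big(\tfrac1{144}-\tfrac14\|p_j\|^2\big).$$

As $\sum_{j=1}^{8N}A_j\le72N^2\le72N\nu$, we obtain

$$\mathcal E_j+\tfrac14\sum_{i=1}^jA_i\|p_i\|^2\le9N\nu.$$

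This proves (11), because $A_{8N}=9N$. It also gives $\sum\|p_j\|^2\le36\nu$, and hence $\sum\|d_j\|^2=O(\nu)$.

Let $w_j=(v_j-x_j)/A_{j+1}$. Then $\|w_j\|\le(\sqrt{18}+1)\sqrt\nu$ and $u_j=d_j+w_j$, so $\|u_j\|\le12\sqrt\nu$. Since $p_j=\nabla M(x_j+p_j)$, (6) gives $\|\nabla M(y_j)-p_j\|\le\frac1{12}$. The bound on $[j,j+1]$ now follows because $\nabla M$ is 1-Lipschitz.

The recursion gives

$$w_j-w_{j-1}=-\frac{2w_{j-1}+Np_j+d_j}{A_{j+1}},\qquad w_0=d_0=0.$$

Therefore $\sum\|u_j-u_{j-1}\|^2=O(\nu)$. Summation by parts, with $u_0=0$, yields

$$\sum_{j=1}^{8N}b_j=\nabla M(y_{8N+1})^{\rm T}u_{8N}-\sum_{j=1}^{8N}\nabla M(y_j)^{\rm T}(u_j-u_{j-1}).$$

This is $O(\nu)$ by the Cauchy-Schwarz inequality. □

**Lemma 2.6** *Assume (10) and let $N$ be adequate. If the phase is run without the limit on calls to Cross, it is completed with at most $C_*\sqrt{N\nu}$ such calls, where $C_*$ depends only on $\kappa$.*

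*Proof.* Consider Step 1 first. For each intermediate cost $\tilde c$ and center $y$, Lemma 2.1 and $M(y)\le\Psi(x_0,y)$ give $\frac12\|x(y)-y\|^2\le8\nu+\frac12\|p\|^2$. Hence $\|\nabla M(y)\|\le6\sqrt\nu$. By Lemma 2.2(c), a corrected point $x$ satisfies $S(x)\le2W$ and

$$\|\nabla\tilde c(x)\|_x^*\le\eta+\sqrt m+\|x-y\|\le8\sqrt\nu.$$

The same holds for $x_0$, which is the exact minimizer at $\tau=0$. The function $c^+-c$ is convex, and equals $\tilde c$ times a factor of absolute value at most one. Increasing $\tau$ by $1/\ell$ therefore does not decrease the Hessian, and changes the gradient by at most $12\sqrt\nu/\ell\le1/(4K^3)$ in the dual norm. So $x$ is acceptable for the next problem, and Step 1 is completed.

Now let Cross be called on $I=[\tau,\tau+\sigma]$. Let $I^-$ and $I^+$ be the adjacent intervals of length $\sigma$, and let $I'$ be the accepted interval ending at $\tau$. We claim that $I$ is accepted unless one of the following holds:

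1. One of $b(I^-)$, $b(I)$, $b(I^+)$ exceeds $\beta$.
2. An endpoint of $I$ is an integer $j$ with $\sigma^2\|u_j-u_{j-1}\|^2>\beta$.
3. $|I'|>\sigma$ and $\sigma\,b(I')/|I'|>\beta$.

Suppose that none holds. We apply Lemma 2.4 with $b=4\beta$ to the four centers $Y(\tau-\sigma),\dots,Y(\tau+2\sigma)$. Their second differences vanish at noninteger nodes and equal $\sigma(u_j-u_{j-1})$ at an integer $j$. Their squared norms are thus at most $\beta$. Also $T(X(\tau),Y(\tau))\le\beta$.

If $|I'|\le\sigma$, then $I^-$ is a union of accepted intervals. So $\tau-\sigma$ is a node, and

$$T(X(\tau-\sigma),Y(\tau-\sigma))\le\beta+b(I^-)\le2\beta.$$

If $|I'|>\sigma$, then $T\le\beta+b(I')$ at the left end of $I'$. Convexity along $I'$ gives the bound $\beta+\sigma b(I')/|I'|\le2\beta$ at $\tau-\sigma$.

For the last pair take $Y(\tau+2\sigma)$ and its exact minimizer. Let $g$ be the increment of $\nabla M\circ Y$ over $I$, and $e$ the second difference at $\tau+\sigma$. By (6), $\|g\|^2\le b(I)$. Expanding $M$ first over $I^+$ and then over $I$ bounds $T$ at this pair by

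$$b(I^+)+2b(I)+g^{\rm T}e\le4\beta.$$

The predicted point therefore has $E\le404K^2\beta\le1/(16K^7)$. By Lemmas 2.5 and 2.2(b,c), it is acceptable. This proves the claim.

The claim holds for any continuation of the polygon beyond the current segment. The quantities in cases 1–3 tend to zero uniformly with $\sigma$. Hence each segment is crossed in finitely many calls, and the phase is completed. We may now count rejections along the polygon actually generated.

*Case 1.* The values $b(I)$ of the dyadic intervals of length $\sigma$ in $[j,j+1]$ sum to $\sigma b_j$. At most $\min\{1/\sigma,\sigma b_j/\beta\}$ of them exceed $\beta$. Summing over $\sigma=1,\frac12,\frac14,\dots$ gives at most $4\sqrt{b_j/\beta}$ such intervals. Each accounts for at most three rejections.

*Case 2.* The integer $j$ accounts for $O(\|u_j-u_{j-1}\|)$ rejections.

*Case 3.* An accepted interval $I'$ accounts for at most $\log_2\max\{1,b(I')/\beta\}=O(\sqrt{b(I')})$ rejections. Summing over the accepted intervals in $[j,j+1]$,

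$$\sum\sqrt{b(I')}\le\Big(\sum|I'|\Big)^{1/2}\Big(\sum\frac{b(I')}{|I'|}\Big)^{1/2}=\sqrt{b_j}.$$

Each rejection creates two calls. The total number of calls is therefore

$$O\Big(N+\sum_{j=1}^{8N}\big(\sqrt{b_j}+\|u_j-u_{j-1}\|\big)\Big)=O(\sqrt{N\nu}),$$

by (12) and the Cauchy-Schwarz inequality. □

**Corollary 2.7** *Under (10), a phase with adequate $N$ does not abort. Every phase, completed or aborted, takes $O(\sqrt{mN}+N\log(\Gamma W))$ steps.*

*Proof.* The first statement is Lemma 2.6. Step 1 and the calls to Cross take $O(\sqrt{N\nu})=O(\sqrt{mN}+N)$ steps. While (9) holds, $\|\nabla^2\Psi\|=O(\Gamma^2W^2)$, and so $\|\nabla\Psi\|=O(\Gamma W\eta)$. Each of the $8N$ continued corrections thus ends or aborts within $O(\log(\Gamma W))$ steps. □

### 2.3 The algorithm and its complexity

We return to the units of (1).

**Algorithm AVE (Accelerated Value Estimation)**

To *advance* means to run Phase from $(x,c)$, doubling $N$ and restarting after every abort, and then to replace $(x,c)$ by the returned point and $c^+$.

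**Step 0.** Set $x=x^0$, $c(z)=-\nabla B(x^0)^{\rm T}z$, $N=1$, $k=0$, $\theta^l=\theta_0^l$ and $\theta^u=\theta_0^u=f(x^0)$. Advance as long as $\|\nabla c\|>1$. Then replace $c$ by $tf$, where $t=1/(1+\|\nabla f(x)\|)$.

**Step 1.** Advance, and let $t$ be the new weight.

**Step 2.** *Updating Rule.* Set $\theta^u:=\min\{\theta^u,f(x)\}$ and $\theta^l:=\max\{\theta^l,\,f(x)-4(m+N)/t\}$.

**Step 3.** *Output Rule.* While $\theta^u-\theta^l\le2^{-k-1}$, increase $k$ by one and output $\theta_k^l=\theta^l$, $\theta_k^u=\theta^u$ and the point $x^k$ that attained $\theta^u$. Stop once the desired precision is reached. Otherwise go to Step 1.

**Theorem 2.8** *Suppose that Assumptions 1–3 hold, with the scaling (1). Algorithm AVE generates points $x^k\in\mathring{\mathcal F}$ and bounds*

$$\theta_0^l\le\dots\le\theta_k^l\le\theta^*\le f(x^k)=\theta_k^u\le\dots\le\theta_0^u,\qquad\theta_k^u-\theta_k^l\le2^{-k}.$$

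*Let $k\ge1$, $\epsilon=2^{-k}$ and $L=\log(m\Gamma/\epsilon)$. For every modulus $\omega$ of (P), the total number of steps taken to produce $x^k$ is*

$$O\Big(\sqrt{mN(\epsilon)}+L\,N(\epsilon)+L\sqrt{mN_0}+L^2N_0\Big),\tag{13}$$

*with $N(\epsilon)$ and $N_0$ as in (3). The constant depends only on $\kappa$.*

*Proof.* We first check that (10) holds at the start of every phase. Initially $x^0$ minimizes $c+B$. A completed phase gives the stronger bounds (11). The replacement of $c$ in Step 0 adds at most $2$ to the gap and to the gradient norm, which is allowed because $\nu\ge2$. Doubling $N$ preserves (10), since $\nu$ grows and the unit $r_N$ shrinks.

By (11) and Lemma 2.1, $f(x)-\theta^*\le4\nu/t$ in Step 2. So the bounds are valid whether or not $N$ was adequate, and after Step 2 they differ by at most $4\nu/t$.

Consider the phases begun before $x^k$ is output. Their target weights satisfy $t\le8\nu/\epsilon$. Indeed, either $t\le2$, or a completed phase of weight $t/2$ left a difference larger than $\epsilon$. Put $\psi(N)=r_N^2\omega(r_N)$. Condition (5) reads

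$$5t\psi(N)+110\,\omega(r_N)/N\le1.\tag{14}$$

The second term is at most $\frac12$ if $N\ge220N_0$. The first is at most $40\,\omega(r_N)/(\epsilon N^2)$, which is at most $\frac12$ if $N\ge9N(\epsilon)$. By Corollary 2.7, we always have

$$N\le440\bar N,\qquad\text{where }\bar N=\max\{N(\epsilon),N_0\}.$$

The algorithm does not depend on $\omega$, so this bound also holds for the modulus $\omega\equiv\Gamma$. Hence $N$, $t$ and $W$ are bounded by a polynomial in $m\Gamma/\epsilon$. Since $\|\nabla B(x^0)\|\le m\Gamma$ and the first positive weight is at least $1/(1+\Gamma)$, there are $O(L)$ completed phases. Each phase takes $O(\sqrt{mN}+LN)$ steps.

Every abort doubles $N$, so the aborted phases take $O(\sqrt{m\bar N}+L\bar N)$ steps altogether. The phases of Step 0 have $N=O(N_0)$ by (14).

Let $\bar t$ be the last weight. Since $\psi(\bar N)\le\epsilon/(m+\bar N)$, we have $\bar t\psi(\bar N)=O(1)$. For $i\ge0$ put $N'=\lceil2^{-i/6}\bar N\rceil$. Then $r_{\bar N}\le r_{N'}\le2^{i/4}r_{\bar N}$. Because $\omega(r)/r^2$ is nonincreasing, $\psi(N')\le2^i\psi(\bar N)$. Also $\psi(jN')\le\psi(N')/j^2$ for positive integers $j$. Thus (14) holds for all weights up to $2^{-i}\bar t$ once $N$ exceeds a constant multiple of $\max\{N',N_0\}$.

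The completed phase of weight $2^{-i}\bar t$ therefore has $N=O(2^{-i/6}\bar N+N_0)$. Summing over the $O(L)$ phases gives (13). □

For harmonically convex data with constant at most $\kappa$, we have $N(\epsilon)=N_0=1$, and (13) becomes $O(\sqrt mL+L^2)$. For arbitrary $C^2$ data, a modulus tending to zero gives $N(\epsilon)=o(\epsilon^{-1/2})$. In all cases $\sqrt{mN(\epsilon)}\le m+N(\epsilon)$, and $N_0$ does not depend on $\epsilon$.

## 3 Extensions

### 3.1 Hölder continuous derivatives

Let $2\le s\le4$. We say that the scaled data are *$(s,H)$-smooth* if every $u\in\{f,g_1,\dots,g_m\}$ satisfies the applicable condition:

- for $s\le3$: $\|\nabla^2u(x)-\nabla^2u(x')\|\le H\|x-x'\|^{s-2}$ on $\mathcal F$;
- for $s>3$: $\|\nabla^3u(x)-\nabla^3u(x')\|\le H\|x-x'\|^{s-3}$ within distance $1$ of $\mathcal F$.

The following lemma uses an observation of Nesterov; see [14].

**Lemma 3.1** *For convex $(s,H)$-smooth data, $\omega(r)=Hr^{s-2}$ is a modulus.*

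*Proof.* This is clear for $s\le3$. For $s>3$, let $d=x-x'$. Then

$$\nabla^2u(x'+d)+\nabla^2u(x'-d)-2\nabla^2u(x')=\int_0^1\big(\nabla^3u(x'+\tau d)-\nabla^3u(x'-\tau d)\big)[d]\,d\tau.$$

The right side has norm at most $2^{s-3}H\|d\|^{s-2}/(s-2)\le H\|d\|^{s-2}$. Since $\nabla^2u(x'-d)\succeq0$, (2) follows. □

**Corollary 3.2** *Suppose that Assumptions 1–3 hold and that the scaled data are $(s,H)$-smooth. Without knowing $s$ or $H$, Algorithm AVE certifies accuracy $\epsilon\le\frac12$ in*

$$O\Big(L\,(H/\epsilon)^{\frac2{3s-2}}+m^{\frac{s+2}{4s}}(H/\epsilon)^{\frac1{2s}}+L\sqrt{mN_0}+L^2N_0\Big)$$

*steps, where $N_0\le1+H^{2/(3s-4)}$.*

*Proof.* We have $r_N\le N^{-3/2}$ and $r_N\le1/(N\sqrt m)$. These give the bound on $N_0$ and

$$N(\epsilon)\le1+\min\Big\{(H/\epsilon)^{\frac2{3s-2}},\ (H/\epsilon)^{\frac1s}m^{-\frac{s-2}{2s}}\Big\}.$$

In (13), use the first estimate for $LN(\epsilon)$ and the second for $\sqrt{mN(\epsilon)}$. □

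The first two terms are as follows in the integer cases.

| Smoothness | Leading term | Mixed term |
|---|---|---|
| Bounded Hessians ($s=2$) | $L(H/\epsilon)^{1/2}$ | $m^{1/2}(H/\epsilon)^{1/4}$ |
| Lipschitz Hessians ($s=3$) | $L(H/\epsilon)^{2/7}$ | $m^{5/12}(H/\epsilon)^{1/6}$ |
| Lipschitz third derivatives ($s=4$) | $L(H/\epsilon)^{1/5}$ | $m^{3/8}(H/\epsilon)^{1/8}$ |

### 3.2 A lower bound

Consider deterministic methods that receive, at each query point, the values and all derivatives of the data. The output counts as a query. The exponents $2/7$ and $1/5$ are known to be optimal [1]. We treat every modulus by the resisting oracle and smoothing technique of [7].

**Proposition 3.3** *Let $\omega\ge0$ be nondecreasing with $\omega(r)/r^2$ nonincreasing, and let $N\ge\max\{m,N_0\}$. For every deterministic method there is a $C^\infty$ problem in $\Re^N$, satisfying Assumptions 1–3 and (1) and having modulus $\omega$, on which each of the first $N$ queries $z$ satisfies*

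$$f(z)-\theta^*\ge c_0\,\omega(r_N)/N^2.$$

*Here $c_0>0$ is an absolute constant.*

*Proof.* Take $x^0=0$, $g_i(x)=4\|x\|^2-1$ for all $i$, and $\rho=r_N/12$. Fix an even $\chi\in C_c^\infty(-1,1)$ with $\int\chi^2=1$, and put $\Xi(z)=\prod_j\chi(z_j)$. Smooth a function $\varphi$ by

$$\tilde\varphi(x)=\int\varphi(x+\rho z)\,\Xi(z)^2dz.$$

For a unit vector $d$, Plancherel's theorem gives $\|\partial_d^l\Xi\|_{L^2}^2=\mathbb E(d^{\rm T}\xi)^{2l}$. Here the coordinates of $\xi$ are independent, with the symmetric density $|\hat\chi|^2$. By the Khintchine and Jensen inequalities, this is at most $(2l-1)!!\,\mathbb E\xi_1^{2l}$. The product rule and the Cauchy-Schwarz inequality then bound $\|\partial_d^l(\Xi^2)\|_{L^1}$ by an absolute constant for $l\le3$. By polarization, every 1-Lipschitz $\varphi$ satisfies

$$\|\nabla^{l+1}\tilde\varphi\|\le C\rho^{-l}\qquad(l=1,2,3),\tag{15}$$

with an absolute constant $C\ge1$. Put $\mu=\rho\,\omega(\rho)/C$. Then $\mu\le r_NN\le1$.

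At the $j$-th query $z^j$, choose an unused index $\pi(j)$ that maximizes $|z^j_{\pi(j)}|$, and let $\sigma_j=\pm1$ be the sign of this coordinate. Answer according to $\mu\tilde\varphi_j$, where

$$\varphi_j(x)=\max_{l\le j}\{\sigma_lx_{\pi(l)}-3(l-1)\rho\}.$$

Within $\ell_\infty$-distance $3\rho/2$ of $z^j$, no later piece exceeds piece $j$. All answers are therefore consistent with $f=\mu\tilde\varphi_N$. By symmetry, $f(0)$ does not depend on the choices made. So $\theta_0^l=f(0)-1$ can be given in advance, and it is a lower bound because $\mu\le1$.

For $r\ge\rho$, (15) gives $\|\nabla^2f\|\le\omega(\rho)\le\omega(r)$. For $r<\rho$, (15) and Lemma 3.1 with $s=4$ give (2) with the additive term $\omega(\rho)r^2/\rho^2\le\omega(r)$. Thus $\omega$ is a modulus.

Finally, $\varphi_N\le\tilde\varphi_N\le\varphi_N+\rho$ and $\varphi_N(z^j)\ge-3(N-1)\rho$. At the feasible point with coordinates $x_{\pi(l)}=-\sigma_l/(2\sqrt N)$ we have $\varphi_N=-1/(2\sqrt N)$. Hence

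$$f(z^j)-\theta^*\ge\mu\Big(\frac1{2\sqrt N}-3N\rho\Big)\ge\frac{\mu}{4\sqrt N}.$$

The result follows from $\omega(\rho)\ge\omega(r_N)/144$ and $r_N\ge N^{-3/2}/\sqrt2$. □

Suppose that $N\ge\max\{m,N_0\}$ queries guarantee accuracy $\epsilon$ on all problems with modulus $\omega$. Then $\omega(r_N)\le\epsilon N^2/c_0$, and so $N(\epsilon)=O(N)$. If $\omega\not\equiv0$, then $\omega(r)\ge\omega(1)r^2$, so $N(\epsilon)$ grows at least like $\epsilon^{-1/5}$. The problems constructed above have $\Gamma\le\max\{8,\omega(1)\}$. Consequently, for fixed $m$ and $\omega\not\equiv0$ and for small $\epsilon$, the bound (13) is within a factor $O(L)$ of the best dimension-free deterministic bound.

### 3.3 Linear equality constraints

Suppose that (P) also contains the constraints $Ax=b$, and that $Ax^0=b$. Let the columns of $Z$ be an orthonormal basis of the null space of $A$. The substitution $x=x^0+Zw$ preserves distances, (1), (2) and the bound $\Gamma$. Theorem 2.8 and Corollary 3.2 therefore hold unchanged, with $m$ counting only the inequalities. The matrix $Z$ need not be formed: it is equivalent to project all gradients onto the null space and to compute Newton directions subject to $Ad=0$.

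## 4 Conclusions

Theorem 2.8 keeps the certified halving of [11], removes the rank condition, and bounds the total work for all $C^2$ convex programs satisfying Assumptions 1–3. The leading term is the oracle complexity $N(\epsilon)$ times one logarithm. Powers of $m$ appear only in terms of lower order in $1/\epsilon$.

The bound applies to the modified algorithm, which needs a diameter bound as an input. Its inner iterations are damped, and we claim no local quadratic rate for them. The constants were chosen to simplify the proofs, and we have made no numerical experiments. It remains open whether the mixed term $\sqrt{mN(\epsilon)}$ and the logarithm in the leading term can be removed.

## References

[1] Y. Arjevani, O. Shamir and R. Shiff, *Oracle complexity of second-order methods for smooth convex optimization*, Mathematical Programming 178: 327–360, 2019.

[2] Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin and A. Sidford, *Optimal and adaptive Monteiro-Svaiter acceleration*, NeurIPS, 2022.

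[3] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y.T. Lee, A. Sidford and K. Tian, *Acceleration with a ball optimization oracle*, NeurIPS, 2020.

[4] N. Doikov and Yu. Nesterov, *Optimization methods for fully composite problems*, arXiv:2103.12632, 2021.

[5] Y. Dorn, *Optimal oracle complexity of superfast convex methods*, arXiv:2612.25554, 2026.

[6] O. Güler, *New proximal point algorithms for convex minimization*, SIAM Journal on Optimization 2: 649–664, 1992.

[7] C. Guzmán and A. Nemirovski, *On lower complexity bounds for large-scale smooth convex optimization*, Journal of Complexity 31: 1–14, 2015.

[8] F. Hamad and O. Hinder, *An adaptive interior-point method with backtracking line search for convex constrained optimization*, arXiv:2607.12318, 2026.

[9] M. Iri and H. Imai, *A multiplicative barrier function method for linear programming*, Algorithmica 1: 455–482, 1986.

[10] D. Kovalev and A. Gasnikov, *The first optimal acceleration of high-order methods in smooth convex optimization*, arXiv:2205.09647, 2022.

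[11] S. Lam, D. Li and S. Zhang, *A value estimation approach to the Iri-Imai method for constrained convex optimization*, manuscript, revised March 2004; published 2005.

[12] S. Mehrotra and J. Sun, *An interior-point algorithm for solving smooth convex programs based on Newton's method*, Contemporary Mathematics 114: 265–284, 1990.

[13] R.D.C. Monteiro and B.F. Svaiter, *An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods*, SIAM Journal on Optimization 23: 1092–1125, 2013.

[14] Yu. Nesterov, *Superfast second-order methods for unconstrained convex optimization*, Journal of Optimization Theory and Applications 191: 1–30, 2021.

[15] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

[16] S. Zhang, *Convergence property of the Iri-Imai algorithm for some smooth convex programming problems*, Journal of Optimization Theory and Applications 82: 121–138, 1994.
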